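# Robust Convergence to Saddle Points in an Inertial Gradient-Like System with a Slow Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi:\mathbb R^n\to\mathbb R$ be convex, let $S=\operatorname{argmin}\Phi$, and let $U$ be a possibly nonconvex potential. We consider the system

$$(\mathrm S)\qquad \ddot x(t)+\gamma\dot x(t)+\nabla\Phi(x(t))+\epsilon(t)\nabla U(x(t))=0,\qquad\gamma>0,$$

where the control $\epsilon$ is slow: it decreases to zero and is not integrable. Cabot conjectured that almost every trajectory tends to minimize $U$ locally on $S$. We prove that, for $n\ge3$, this is false and no genericity assumption on $U$ repairs it. For every smooth convex body $S$ and every slow control, we construct a $C^\infty$ convex $\Phi$ with $\operatorname{argmin}\Phi=S$ and a $C^2$-open set of potentials $U$, for each of which a nondegenerate saddle of $U$ on $S$ attracts a nonempty open set of initial conditions.

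We also prove positive results for $C^2$ data with $S$ compact and $U$ superlinear. For almost every linear perturbation of $U$, all trajectories converge to stationary points. If the control is also slowed down generically, almost every limit satisfies a determinant inequality that bounds the nonconvexity of $U$ by the curvature of $S$. This inequality forces strict local minimality when $S$ is a polytope or a typical compact convex set.

**Key Words.** Heavy ball with friction, slow control, nonconvex constrained minimization, saddle points, negative mobility.

## 1. Introduction

Let $\mathbb R^n$ carry its usual scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $\Phi$ be a differentiable convex function with a nonempty set $S$ of minimizers. To minimize a second function $U$ over $S$, Cabot (Ref. 1) proposed to follow the trajectories of

$$(\mathrm S)\qquad \ddot x(t)+\gamma\dot x(t)+\nabla\Phi(x(t))+\epsilon(t)\nabla U(x(t))=0,\qquad t\ge0,$$

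where $\epsilon$ decreases to zero and $\int_0^\infty\epsilon=+\infty$.

For $U=|x|^2/2$, Attouch and Czarnecki (Ref. 2) had shown that the trajectories select the point of least norm in $S$. Cabot extended this selection property to bounded trajectories and convex potentials with a unique minimizer on $S$. Further convex results appear in Ref. 3. Motivated by his work with Czarnecki on two repelling oscillators (Ref. 4), he conjectured in Ref. 1, Section 5.2, that the convexity of $U$ can be dropped: for almost every initial condition, the trajectory should tend to minimize $U$ locally on $S$.

Some nondegeneracy is needed, since an inflection point of $U$ inside $S$ can attract trajectories from one side. The substantial question is whether the conjecture holds for generic $U$.

Results for related dynamics suggest that it should. Almost every trajectory of the uncontrolled heavy ball avoids the saddles of a Morse function (Ref. 5). Gradient methods avoid strict saddles, also in nonautonomous settings (Refs. 6–7). Projected gradient descent can be attracted by a saddle with zero multiplier (Ref. 8), but proximal methods avoid saddles for almost every linear perturbation of a semialgebraic weakly convex problem (Ref. 9). The recent counterexample of Li (Ref. 10), valid for an open set of linear perturbations, concerns stochastic subgradient methods on nonsmooth functions.

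We show that the generic conjecture is nevertheless false when $n\ge3$, for every slow control (Theorem 4.1). All the data can be $C^\infty$, the set $S$ can be the unit ball, and $U$ can be quadratic near $S$. The attracting saddle has a positive multiplier and an invertible Hessian along the boundary. Above all, $\Phi$ is chosen first, and $U$ then ranges over a whole $C^2$-neighborhood. The saddle moves with $U$, so it cannot be stabilized by placing a well of $\Phi$ at a known position. The dynamics has to locate it.

We then identify the part of the conjecture that survives. Its first-order part holds for almost every linear perturbation of $U$ (Theorem 3.1). When the control is slowed down generically, the limits obey a weakened second-order condition (Theorem 5.1). On polytopes, this condition gives local minimality for every $C^2$ convex $\Phi$ (Corollary 5.1).

Several ideas come from elsewhere. Motion against an applied force in a driven periodic landscape is known in physics as absolute negative mobility (Refs. 11–12). We need a deterministic version, valid from every position and insensitive to timing, and we construct it here. Smooth convex counterexamples have been built from nested sublevel sets (Ref. 13) and from series of ever weaker convex walls (Ref. 14). Our $\Phi$ is a series of walls. Theorem 3.1 combines the normal map of Robinson (Ref. 15), a measure argument in the spirit of Ref. 16, and the pseudotrajectory method of Ref. 17. The proof of Theorem 5.1 is a volume comparison of Alexandrov–Bakelman–Pucci type.

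Section 2 fixes the vocabulary and describes the mechanism. Section 3 treats convergence to stationary points. Section 4 states the main theorem, and Section 5 gives the second-order results. The longer proofs are collected in Section 6.

## 2. The (S) System in Optimization and Mechanics

**2.1. Controls and Stationary Points.** The friction $\gamma>0$ is fixed throughout. A *slow control* is a nonincreasing $C^1$ function $\epsilon:\mathbb R_+\to(0,\infty)$ with $\epsilon(t)\to0$ and $\int_0^\infty\epsilon=+\infty$. Set

$$\mathcal H=\{h\in C^1(\mathbb R_+):\ h(0)=0,\ 0\le\dot h\le1,\ h(t)\to+\infty\}.$$

With the topology of $C^1$ convergence on compact sets, $\mathcal H$ is a $G_\delta$ subset of a complete metric space, hence a Baire space. For $h\in\mathcal H$, the slow control $\epsilon\circ h$ is called a *slowdown* of $\epsilon$. Each control is a slowdown of itself. The controls $(1+t)^{-\alpha}$, $0<\alpha\le1$, are all slowdowns of $(1+t)^{-1}$.

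We write $P$ for the projection onto $S$ and $N_S(p)$ for the normal cone. A point $p\in S$ is *stationary* for $U$ if $-\nabla U(p)\in N_S(p)$. The linear perturbations of $U$ are denoted by $U_v=U-\langle v,\cdot\rangle$.

**2.2. Mechanical Picture.** This description is informal and is not used in the proofs. The force $-\epsilon\nabla U$ presses the ball against a soft wall surrounding $S$. As $\epsilon$ decreases, the ball meets lower and lower level sets of $\Phi$. If $\partial S$ is curved, these level sets can carry small corrugations and remain convex. The ball thus experiences a prescribed succession of periodic landscapes.

In two or more tangential dimensions, such landscapes can turn a small cell through a half-turn, let the ball drift with the force, and turn the cell back. The net displacement is opposite to the force. Repeating this at finer and finer scales drives the ball uphill along $\partial S$, toward a point where the tangential force vanishes, wherever that point lies.

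## 3. General Properties of (S)

In this section and in Section 5, we assume:

- (A1) $\Phi$ is convex and $C^1$, $\nabla\Phi$ is locally Lipschitz, and $S=\operatorname{argmin}\Phi$ is nonempty and compact.
- (A2) $U$ is $C^1$, $\nabla U$ is locally Lipschitz, and $U(x)/|x|\to+\infty$ as $|x|\to\infty$.

Then $\Phi$ is coercive and each $U_v$ is bounded below. By Ref. 1, Corollary 3.1 and Proposition 3.1, every trajectory of (S) with potential $U_v$ and a slow control is global and bounded, with $\dot x(t)\to0$ and $\nabla\Phi(x(t))\to0$. In particular, $\operatorname{dist}(x(t),S)\to0$.

**Theorem 3.1.** Assume (A1)–(A2). For almost every $v\in\mathbb R^n$, the function $U_v$ has finitely many stationary points on $S$. For such $v$ and any slow control, every trajectory of (S) with potential $U_v$ converges to one of them.

The proof is given in Section 6.1.

## 4. Case of a Curved Set: Robust Convergence to Saddles

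Let $S$ be a *smooth convex body*, that is, a compact convex set with nonempty interior and $C^\infty$ boundary. Let $d$ be the signed distance to $\partial S$, positive outside $S$, and let $\nu=\nabla d$.

We call $p\in\partial S$ a *nondegenerate stationary point* of $U\in C^2$ if $\nabla U(p)=-\lambda\nu(p)$ with $\lambda>0$ and the form

$$H=\big[\nabla^2U(p)+\lambda\nabla^2d(p)\big]\big|_{\nu(p)^\perp}$$

is nondegenerate. This form is the Hessian of $U|_{\partial S}$ at $p$. The *index* of $p$ is its number of negative eigenvalues. If the index is positive, $p$ is not a local minimizer of $U$ on $S$, and we call it a *saddle*.

**Theorem 4.1.** For each $n\ge3$, there is $c_n>0$ with the following property. Let $S\subset\mathbb R^n$ be a smooth convex body and let $\epsilon$ be a slow control. Let $U_0\in C^2(\mathbb R^n)$ and $p_0\in\partial S$ satisfy:

- (B1) The least principal curvature $\kappa$ of $\partial S$ at $p_0$ is positive.
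- (B2) $p_0$ is a nondegenerate stationary point of $U_0$, with multiplier $\lambda$ and Hessian $H_0$.
- (B3) The eigenvalues of $H_0$ lie in $[-c_n\lambda\kappa,\,c_n\lambda\kappa]$.

Then there are a convex $\Phi\in C^\infty(\mathbb R^n)$ with $\operatorname{argmin}\Phi=S$, a closed ball $V$ centered at $p_0$, and $\varrho>0$ such that the following holds. If $U\in C^2(\mathbb R^n)$ has a gradient of at most linear growth and $\|U-U_0\|_{C^2(V)}<\varrho$, then:

- (i) $U$ has a nondegenerate stationary point $p(U)\in V\cap\partial S$ with the same index as $p_0$.
- (ii) For $\epsilon$ and for each of its slowdowns, the set of initial conditions $(x_0,\dot x_0)$ whose trajectory converges to $p(U)$ has nonempty interior.

The proof occupies Sections 6.2 and 6.3.

**Corollary 4.1.** Let $n\ge3$ and $1\le\iota\le n-1$. For every smooth convex body $S\subset\mathbb R^n$ and every slow control, there are $C^\infty$ functions $\Phi$ and $U_0$ satisfying (A1)–(A2), with $\operatorname{argmin}\Phi=S$, such that the following holds. Whenever $\|U-U_0\|_{C^2(\mathbb R^n)}$ is small enough, or $U=(U_0)_v$ with $|v|$ small enough, a nondegenerate saddle of $U$ of index $\iota$ attracts a nonempty open set of initial conditions.

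**Proof.** A point $p_0\in S$ farthest from the origin satisfies (B1). Choose a quadratic $U_0$ with $\nabla U_0(p_0)=-\nu(p_0)$ for which $H_0$ has eigenvalues $\pm c_n\kappa$, exactly $\iota$ of them negative. Modify $U_0$ away from $S$ so that it equals $|x|^2$ near infinity, and apply Theorem 4.1. $\square$

**Example 4.1.** Let $S$ be the unit ball and let $U_0(x)=-|x-a|^2/2$ near $S$, with $0<|a|<1$. This potential repels the ball from $a$. Its only local minimizer on $S$ is the farthest point $-a/|a|$. At the *nearest* boundary point $p_0=a/|a|$, we have

$$\kappa=1,\qquad\lambda=1-|a|,\qquad H_0=-|a|I.$$

Theorem 4.1 therefore applies when $n\ge3$ and $|a|\le c_n/(1+c_n)$. A single $\Phi$ then sends open sets of trajectories to the maximizer of $U$ on the sphere, for all $U$ close to $U_0$ and all controls $(1+t)^{-\alpha}$, $0<\alpha\le1$.

## 5. Case of a Generic Slowdown: Second-Order Conditions

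**5.1. A Determinant Inequality.** Assumption (B3) compares the instability of the saddle with the curvature of $S$. The next theorem shows that a restriction of this kind is unavoidable.

**Theorem 5.1.** Assume (A1)–(A2), with $\Phi$ and $U$ of class $C^2$, and let $\epsilon$ be a slow control. There is a residual set of $h\in\mathcal H$ with the following property. For almost every $(v,x_0,\dot x_0)\in\mathbb R^{3n}$, the trajectory of (S) with potential $U_v$ and control $\epsilon\circ h$ converges to a stationary point $p$, and $P$ is differentiable at $z=p-\nabla U_v(p)$. Moreover, with $M=DP(z)$ and $A=\nabla^2U(p)$,

$$0<|\det(I-M+AM)|\le|\det(I-M+A'M)|\tag{1}$$

for every symmetric matrix $A'$ such that $A'\succeq0$ and $A'\succeq A$.

The proof is given in Section 6.4.

In Example 4.1, moving $a$ amounts to a linear perturbation. At $p_0$, we have $M=(I-p_0p_0^T)/(1+\lambda)$ and $A=-I$, so (1) with $A'=0$ reads $|a|\le1/2$. Thus Theorem 4.1 would be false without (B3), and necessarily $c_n\le1$.

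**5.2. Sets without Curvature.** Consider the condition

- (C) $DP(z)$ is an orthogonal projection for almost every $z\in\mathbb R^n$.

**Corollary 5.1.** Under the assumptions of Theorem 5.1 and (C), for the same $h$ and almost every $(v,x_0,\dot x_0)$, the limit $p$ is a strict local minimizer of $U_v$ on $S$. Condition (C) holds for every polytope. It also holds on a residual subset of the space of nonempty compact convex sets, with the Hausdorff metric.

The proof is given in Section 6.5.

For $n\ge3$ and generic slowdowns, the generic conjecture thus holds on every polytope, for all $C^2$ data satisfying (A1)–(A2), and fails on every smooth convex body, for a suitable $\Phi$. We do not know whether Corollary 5.1 holds for every slow control, or whether Theorem 4.1 has an analogue for $n=2$.

## 6. Proofs of the Main Results

We repeatedly use the variable $u=x+\dot x/\gamma$, which satisfies

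$$\gamma\dot u=-\nabla\Phi(x)-\epsilon\nabla U(x).\tag{2}$$

### 6.1. Proof of Theorem 3.1

The map

$$\mathcal N(z)=z-Pz+\nabla U(Pz)$$

is Lipschitz, and $\mathcal N(z)-z$ is bounded. A point $p$ is stationary for $U_v$ exactly when $p=Pz$ with $\mathcal N(z)=v$, and then $z=p-\nabla U_v(p)$. The area formula (Ref. 18) gives

$$\int\#\big(Q\cap\mathcal N^{-1}(v)\big)\,dv=\int_Q|\det D\mathcal N|$$

for every measurable $Q$. Hence $\mathcal N^{-1}(v)$ is finite for almost every $v$. Fix such a $v$, write $U$ for $U_v$, and assume $\min\Phi=0$.

By the theory of Lipschitz perturbations of maximal monotone operators (Ref. 19), each $\zeta_0\in S$ is the initial point of a Lipschitz solution $\zeta:\mathbb R_+\to S$ of

$$\zeta'=-\nabla U(\zeta)-\nu,\qquad\nu\in N_S(\zeta).$$

Since $\langle\nu,\zeta'\rangle=0$ almost everywhere, $\nu$ is bounded and $(U\circ\zeta)'=-|\zeta'|^2$. Thus $U(\zeta(1))<U(\zeta_0)$ unless $\zeta_0$ is stationary.

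Set $s(t)=\gamma^{-1}\int_0^t\epsilon$ and define $X(s(t))=x(t)$. Suppose that $s_k=s(t_k)\to\infty$ and $X(s_k)\to\zeta_0$. For $t\ge t_k$, put

$$Z(t)=\zeta(s(t)-s_k),\qquad e=|u-Z|^2/2+\Phi(x)/\gamma^2.$$

By (2),

$$\gamma\dot e=-\langle\nabla\Phi(x),x-Z\rangle-\epsilon\langle\nabla U(x)-\nabla U(Z),u-Z\rangle+\epsilon\langle\nu,u-Z\rangle.$$

The first term is nonpositive, and $\langle\nu,u-Z\rangle\le|\nu|\operatorname{dist}(u,S)$. Since $u-x\to0$, we obtain $\gamma\dot e\le\epsilon\,(Ce+o(1))$. Also $e(t_k)\to0$. The Gronwall lemma gives

$$X(s_k+\cdot)\to\zeta\quad\text{uniformly on }[0,1].\tag{3}$$

Suppose that $U(X(s))$ does not converge. Choose $a<b$ strictly between its lower and upper limits, with $a$ not a stationary value. There are $s_k\to\infty$ such that $U(X(s_k))=a$ and $U\circ X$ stays at least $a$ after $s_k$ until it reaches $b$. Pass to a subsequence along which $X(s_k)$ converges. By (3), for large $k$, we have $U\circ X<b$ on $[s_k,s_k+1]$ and $U(X(s_k+1))<a$. This is a contradiction.

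So $U(X(s))$ converges, and (3) shows that every cluster point is stationary. The set of cluster points is connected and finite, hence a singleton. $\square$

### 6.2. Periodic Potentials with Negative Mobility

Let $m\ge2$ and let $\|\cdot\|$ be the maximum norm on $\mathbb R^m$. Here, *periodic* means $C^\infty$ and $\mathbb Z^m$-periodic.

A *program* is a finite list $(w_0,\dots,w_N)$ of periodic functions. Given $f,\eta>0$, an *$(f,\eta)$-run* of the program consists of times $t_0<\dots<t_N$ and the following objects on $[t_0,t_N]$: a continuous curve $\xi$ in $\mathbb R^m$, a finite absolutely continuous measure $\mu\ge0$, a measurable function $\theta$ with values in $[0,1]$, and a measurable force $F$ with $\|F\|\le f$. On each *stage* $[t_{j-1},t_j]$, we require:

- (R1) For all $s\le t$ in the stage,
$$\Big\|\xi(t)-\xi(s)-\int_s^t\big[F-(1-\theta)\nabla w_{j-1}(\xi)-\theta\nabla w_j(\xi)\big]d\mu\Big\|\le\eta\,(1+\mu[s,t]).$$
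- (R2) $\theta=1$ on a final subinterval of the stage of $\mu$-measure at least $1/\eta$.

No monotonicity of $\theta$ is assumed. We write $\xi^-=\xi(t_0)$ and $\xi^+=\xi(t_N)$. An *interrupted run* is defined in the same way on a shorter interval $[t_0,t^*]$, with (R2) required only for the completed stages.

**Lemma 6.1.** Let $c>0$ and $b-1\le b'\le b$. Suppose that, during stage $j$:

- (a) $F_i-\partial_iw_{j-1}(\xi)\le-c$ whenever $|\xi_i-b|\le c$;
- (b) $F_i-\partial_iw_j(\xi)\le-c$ whenever $b'-c\le\xi_i\le b+c$.

Suppose also that $\xi_i(t_{j-1})\le b$ and that $\eta$ is small enough in terms of $c$. Then $\xi_i\le b+\eta$ during the stage, even if it is interrupted, and $\xi_i(t_j)\le b'$ if it is completed.

**Proof.** Let $\eta<c$. If the $i$th component of the integrand in (R1) is at most $-c$ on $[s,t]$, then

$$\xi_i(t)-\xi_i(s)\le\eta-(c-\eta)\mu[s,t].\tag{4}$$

This applies while $\xi_i\in[b,b+c]$, so $\xi_i$ cannot exceed $b+\eta$. On the final subinterval in (R2), it applies while $\xi_i\ge b'-c$. If $(c-\eta)/\eta-\eta>1+2c$, then $\xi_i\le b'-c$ at some time of that subinterval. By (4) again, $\xi_i\le b'-c+\eta$ afterwards. $\square$

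We say that the stage *carries* the upper bound $b$ to $b'$, or *preserves* it if $b'=b$. There is a symmetric statement for lower bounds, and any bound may be weakened between two stages. Since the gradients are Lipschitz, it suffices to check (a) at $\xi_i=b$ and (b) on $[b',b]$ with a fixed positive margin.

When $1/\omega$ is a positive integer, set

$$\Gamma_\omega(s)=-(\omega/2\pi)\cos(2\pi s/\omega),\qquad\text{so that}\quad\Gamma_\omega'(s)=\sin(2\pi s/\omega).$$

A map is *elementary* if it has the form $\varphi(\xi)=\xi+q(\xi)e_i$, with $q$ periodic and $\partial_iq>-1$. It is a diffeomorphism, and its inverse is elementary.

The next lemma provides two operations: transport by an elementary map, and drift in the direction of the force.

**Lemma 6.2.** For each finite set $\mathcal E$ of elementary maps, there is $C>0$ with the following property. Let $1/\ell$ be a positive integer. Then there are $f\in(0,1/4]$, a function

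$$w^*(\xi)=A\sum_k\Gamma_\tau(\xi_k),\qquad A\ge2,$$

and programs $\mathsf T(\varphi)$, $\varphi\in\mathcal E$, and $\mathsf D_i$, $1\le i\le m$, all beginning and ending with $w^*$. For every $f_0>0$ and all sufficiently small $\eta$, their $(f,\eta)$-runs satisfy:

- (i) For $\mathsf T(\varphi)$, we have $\|\xi^+-\varphi(\xi^-)\|\le C\ell^2$.
- (ii) For $\mathsf D_i$, we have $\|\xi^+-\xi^--\sigma\ell e_i\|\le C\ell^2$ for some $\sigma\in[-1,1]$. One can take $\sigma=\pm1$ if $\pm F_i\ge f_0$ throughout the run.
- (iii) In both cases, $\|\xi-\xi^-\|\le C$ throughout, also for interrupted runs.

**Proof.** Put $\omega=\ell^2$. Each program acts in one direction $i$ and has the form

$$(w^*,\tilde\psi_0,\dots,\tilde\psi_L,w^*),\qquad\tilde\psi_l=\psi_l+A\sum_{k\ne i}\Gamma_\tau(\xi_k).$$

The periodic functions $\psi_l$ are defined below, independently of $A$ and $\tau$. We take $A\ge2+\max|\nabla\psi_l|$ and a small $\tau\le\omega/8$, common to all the programs.

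For $k\ne i$, every stage preserves the upper bounds in $\tau(\mathbb Z+1/4)$ and the lower bounds in $\tau(\mathbb Z-1/4)$ for $\xi_k$. Hence

$$|\xi_k-\xi_k^-|\le2\tau\qquad(k\ne i)\tag{5}$$

throughout the run. It remains to control $\xi_i$.

*Transport.* Write $\varphi^{-1}(\xi)=\xi+\tilde q(\xi)e_i$ and set

$$\Theta_l(\xi)=\xi_i+(l/L)\tilde q(\xi),\qquad\psi_l=\Gamma_\omega\circ\Theta_l.$$

We have $\partial_i\Theta_l\ge c_0$ for some $c_0\in(0,1]$ depending only on $\mathcal E$. Take $f=c_0/4$.

Choose $b_0\in\omega(\mathbb Z+1/4)$ with $\xi_i^-+\omega\le b_0\le\xi_i^-+2\omega$. Let $b_l$ be the $i$th coordinate of the point of the line $\xi^-+\mathbb Re_i$ at which $\Theta_l=b_0$. At that point, $\partial_i\psi_l\ge c_0$. Therefore $\partial_i\psi_l\ge c_0/2$ within a distance $r\in(0,1]$ of it, where $r$ does not depend on $l$, $L$ or $\xi^-$. Choose $L$ and $\tau$ so that

$$|b_l-b_{l-1}|\le\max|\tilde q|/(c_0L)\le r,\qquad2\tau\le r.$$

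By (5), Lemma 6.1 now applies as follows.

- The first stage preserves an upper bound in $\tau(\mathbb Z+1/4)\cap[b_0-\tau,b_0]$.
- The stage from $\tilde\psi_{l-1}$ to $\tilde\psi_l$ carries $\max(b_{l-1},b_l)$ to $b_l$.
- The last stage preserves an upper bound in $\tau(\mathbb Z+1/4)\cap[b_L,b_L+\tau]$.

Since $b_L=\varphi_i(\xi^-+(b_0-\xi_i^-)e_i)$, we get $\xi_i^+\le\varphi_i(\xi^-)+C\omega$. The lower bound is symmetric. This proves (i), and (iii) follows from $|b_l-b_0|\le\max|\tilde q|$.

*Drift.* Let $L=4\ell/\omega$. Let the $\psi_l$ be functions of $\xi_i$ that run cyclically through

$$\Gamma_\omega,\quad-\Gamma_{\omega/2},\quad-\Gamma_\omega,\quad-\Gamma_{\omega/2}.$$

In terms of $s=\xi_i/\omega$, their derivatives with respect to $\xi_i$ are

$$\sin2\pi s,\quad-\sin4\pi s,\quad-\sin2\pi s,\quad-\sin4\pi s.$$

As above, the two stages involving $w^*$ move $\xi_i$ by $O(\omega)$. Consider a round of four consecutive stages from $\Gamma_\omega$ back to $\Gamma_\omega$, and let $k\in\mathbb Z$. These stages preserve, respectively, the upper bounds

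$$s\le k+3/8,\qquad s\le k+7/8,\qquad s\le k+7/8,\qquad s\le k+11/8.$$

Indeed, both relevant derivatives are at least $\sqrt2/2>f$ at each of these points. The upper bound thus advances by $\omega$ per round. With the symmetric lower bounds, this gives $|\xi_i-\xi_i^-|\le\ell+O(\omega)$ throughout.

Suppose now that $F_i\ge f_0$. For a lower bound, it is then enough that the relevant derivatives be nonpositive. The first stage preserves $s\ge k$, and the second carries it to $s\ge k+1/2$. The third preserves this bound, and the fourth carries it to $s\ge k+1$. After $\ell/\omega$ rounds, $\xi_i^+\ge\xi_i^-+\ell-O(\omega)$. The case $F_i\le-f_0$ is symmetric. $\square$

We now combine these operations into a program that locates an unknown equilibrium $\bar\xi$, whether stable or not.

**Proposition 6.1.** For each $(s_1,\dots,s_m)\in\{-1,1\}^m$, there are $f,\Delta>0$ and a program $(w_0,\dots,w_N)$, with $w_N(\xi)=w_0(2\xi)/4$, having the following property. Let $\Lambda$ be a diagonal matrix with $0<s_i\Lambda_{ii}\le f/(10\Delta)$. Then there is $\eta>0$ such that, for every $\bar\xi\in\mathbb R^m$, each $(f,\eta)$-run with

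$$F=-\Lambda(\xi-\bar\xi),\qquad\|\xi^--\bar\xi\|\le8\Delta$$

satisfies $\|\xi-\bar\xi\|\le9\Delta$, even if interrupted, and $\|\xi^+-\bar\xi\|\le4\Delta$ if completed.

**Proof.** *Step 1: a half-turn with amplification.* Fix $i$ and choose $k\ne i$. Let $\chi$ be smooth and $1$-periodic, with $\chi(s)=s$ near $0$. Define

$$R_1(\xi)=\xi-\chi(\xi_k)e_i,\qquad R_2(\xi)=\xi+\chi(\xi_i)e_k,\qquad R=(R_1\circ R_2)^3.$$

Near $\xi_i=\xi_k=0$, the map $R_1\circ R_2$ acts on these two coordinates by a matrix with trace $1$ and determinant $1$, whose cube is $-I$. For small $r>0$, put

$$Q_r=\{\xi:|\xi_i|,|\xi_k|\le r\}+\mathbb Z^m.$$

Then $R$ maps $Q_r$ and $Q_{r/2}$ onto themselves, and $DR\,e_i=-e_i$ on $Q_r$.

Let $K\ge1$ be an integer. Choose an elementary map $J(\xi)=\xi+q(\xi)e_i$, with $q$ supported in $Q_r$ and $1+\partial_iq=1/K$ on $Q_{r/2}$. The product of a suitable function of $\xi_i$ with a cutoff in $\xi_k$ provides such a $q$. For $\varphi=J\circ R$,

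$$D\varphi(\xi)^{-1}e_i=\frac{DR(\xi)^{-1}e_i}{1+\partial_iq(R\xi)}.$$

This vector is a negative multiple of $e_i$ on $Q_r$, and equals $-Ke_i$ on $Q_{r/2}$. Outside $Q_r$, it equals $DR(\xi)^{-1}e_i$, which does not depend on $K$.

Choose a finite set $Z$ such that the sets $z+Q_{r/2}$, $z\in Z$, cover $\mathbb R^m$. Put $\varphi_z(\xi)=z+\varphi(\xi-z)$. Each $\varphi_z$ is a composition of elementary maps, and

$$D\varphi_z^{-1}e_i=-g_ze_i+Y_z,\qquad g_z\ge0,\qquad\sum_zg_z\ge K,\qquad\sum_z\|Y_z\|\le C_0,\tag{6}$$

where $D\varphi_z^{-1}$ is the inverse matrix of $D\varphi_z(\xi)$. The constant $C_0$ is independent of $K$ and $i$. We fix $K\ge m(C_0+1)+1$. Let $\mathcal E$ consist of all the elementary factors used, for all $i$, and their inverses.

*Step 2: one cycle.* Programs from Lemma 6.2 can be concatenated. We define a block for each $i$.

If $s_i=-1$, then for each $z\in Z$ in turn we transport by $\varphi_z$, apply $\mathsf D_i$, and transport by the inverse of $\varphi_z$. One such triple sends $\xi$ to

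$$\varphi_z^{-1}\big(\varphi_z(\xi)+\sigma_z\ell e_i\big)+O(\ell^2)=\xi+\sigma_z\ell\,D\varphi_z(\xi)^{-1}e_i+O(\ell^2).$$

The constants do not depend on $\ell$, and the vector fields on the right are Lipschitz. For a sufficiently small $\ell$, which we now fix, (6) shows that the block produces the displacement

$$-\ell\Big(\sum_z\sigma_zg_z\Big)e_i+\text{an error of norm at most }(C_0+1)\ell,$$

with $g_z$ evaluated at the start of the block.

If $s_i=1$, the block consists of $K$ copies of $\mathsf D_i$. Its displacement is $\ell(\sigma_1+\dots+\sigma_K)e_i$, up to an error with the same bound.

A *cycle* is the concatenation of the $m$ blocks. By Lemma 6.2(iii), there is $\Delta\ge2$, independent of $f_0$, that bounds the displacement at all times during a cycle. By the choice of $K$, over a complete cycle,

$$\pm F_i\ge f_0\ \text{throughout}\quad\Longrightarrow\quad\pm s_i(\xi_i^+-\xi_i^-)\ge\ell.\tag{7}$$

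*Step 3: contraction.* Take $f_0=\Delta\min_i|\Lambda_{ii}|$. If $\xi_i-\bar\xi_i\ge2\Delta$ at the start of a cycle, then $-s_iF_i\ge f_0$ throughout it. By (7), $\xi_i$ decreases by an amount between $\ell$ and $\Delta$. The case $\xi_i-\bar\xi_i\le-2\Delta$ is symmetric. Hence every cycle satisfies

$$|\xi_i^+-\bar\xi_i|\le\max\{|\xi_i^--\bar\xi_i|-\ell,\ 3\Delta\}.$$

After $\lceil5\Delta/\ell\rceil$ cycles, the distance to $\bar\xi$ is at most $3\Delta$, and it has never exceeded $9\Delta$.

Finally, append one stage from $w^*$ to $w^*(2\,\cdot)/4$. In each coordinate, it preserves the upper bounds in $\tau(\mathbb Z+1/8)$ and the lower bounds in $\tau(\mathbb Z-1/8)$. It therefore moves $\xi$ by at most $2\tau\le\Delta$. $\square$

### 6.3. Proof of Theorem 4.1

Let $m=n-1$. For each sign vector, fix a program and constants $f,\Delta$ as in Proposition 6.1, and let $L_0$ bound the operator norms of the Hessians $\nabla^2w_l$. Define $c_n$ as the minimum of $f/(160\Delta L_0)$ over the sign vectors.

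Choose an orthonormal eigenbasis $e_1,\dots,e_m$ of $H_0$, and use the program corresponding to the signs of the eigenvalues. Set

$$\alpha=\kappa/(16L_0),\qquad\Lambda=H_0/(\alpha\lambda).$$

By (B3), Proposition 6.1 applies to $\Lambda$ and provides a tolerance $\eta$.

**Step 1: coordinates.** Put $g=d+d^2$. This function is smooth, with positive semidefinite Hessian, outside $S$. Near $p_0$, define

$$y(x)=\big(\langle x-d(x)\nu(x)-p_0,e_i\rangle\big)_{1\le i\le m}.$$

Then $Dy\,\nu=0$ and $Dy(p_0)Dy(p_0)^T=I$. Choose the ball $V$ so small that $(y,g)$ is a smooth coordinate system on a neighborhood of $V$ and that, on $V$,

$$|d|<1/2,\qquad|Dy|\le2,\qquad\nabla^2g\succeq(\kappa/2)(I-\nu\nu^T)+\nu\nu^T.\tag{8}$$

Let $Z_U=Dy\,\nabla U=Dy\,(\nabla U+\lambda\nu)$. On $V\cap\partial S$, its zeros are the critical points of $U|_{\partial S}$. We have $Z_{U_0}(p_0)=0$, and the derivative of $Z_{U_0}$ with respect to $y$ at $p_0$ is $H_0$. The implicit function theorem gives (i), with $p(U)\to p_0$ as $U\to U_0$ in $C^2(V)$. We write $p=p(U)$.

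**Step 2: construction of $\Phi$.** Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in the interior of $V$ and equal to $1$ near $p_0$. For $j=kN+l$ with $0\le l\le N$, set

$$W_j(x)=\alpha\,4^{-k}\chi(x)\,w_l(2^ky(x)).$$

The two definitions at multiples of $N$ agree, because $w_N=w_0(2\,\cdot)/4$. Put

$$q=2^{-3/(2N)},\qquad r_j=q^j,\qquad\vartheta=(1-q)/3.$$

We have $W_j=O(4^{-k})=o(r_j)$ and

$$\nabla^2W_j\succeq-(\kappa/4)(I-\nu\nu^T)-O(2^{-k})I.$$

By (8), there is $j_0\ge2$ such that, for $j\ge j_0$, we have $|W_j|\le\vartheta r_j/2$ and $\nabla^2(g+W_j)\succeq0$ outside $S$.

Let $\beta$ be smooth and convex, with $\beta=0$ on $(-\infty,q+\vartheta]$ and $\beta'=1$ on $[1-\vartheta,\infty)$. Define the $j$th *wall* by

$$\Phi_j=r_j\,\beta\big((g+W_j)/r_j\big)\ \text{ outside }S,\qquad\Phi_j=0\ \text{ on }S.$$

It vanishes where $0\le g\le r_{j+1}$, so it is smooth and convex on $\mathbb R^n$. It is positive at the points outside $S$ where $g\ge r_j$. The first formula remains valid on all of $V$.

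Next, set $t_{j_0-1}=0$ and $a_{j_0}=2^{-j_0^2}$. Since $\epsilon$ is slow, we can choose inductively times $t_{j-1}<t_j'<t_j''<t_j$ and numbers $a_{j+1}>0$ such that

$$\epsilon(t_j')\le\frac{a_j}j,\qquad t_j''-t_j'\ge\frac1{a_j},\qquad\int_{t_j''}^{t_j}\epsilon\ge j,\qquad a_{j+1}\le\min\Big\{\frac{\epsilon(t_j)}j,\,2^{-(j+1)^2}\Big\}.\tag{9}$$

In particular, $a_{j+1}\le a_j/4$. Define

$$\Phi=\sum_{j\ge j_0}a_j\Phi_j.$$

On a compact set, the derivatives of $\Phi_j$ of any fixed order grow at most exponentially in $j$. Hence $\Phi$ is $C^\infty$. It is convex, $\operatorname{argmin}\Phi=S$, and $\nabla\Phi$ has at most linear growth.

For a slowdown $\epsilon\circ h$, replace each of the chosen times by its first preimage under $h$. Then (9) holds with the same $a_j$. Only (9) and monotonicity are used below, so it suffices to treat $\epsilon$.

**Step 3: the trapping sets.** Let $\mathcal T_k$ be the set of $(x,\dot x)$ such that $u=x+\dot x/\gamma\in V$ and

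$$\|y(u)-y(p)\|\le8\Delta\,2^{-k},\qquad0\le g(u)\le r_{kN},\qquad|\dot x|\le r_{kN}^2.$$

It has nonempty interior.

**Claim 6.1.** If $\varrho$ is small and $k$ is large, a trajectory lying in $\mathcal T_k$ at time $t_{kN}$ lies in $\mathcal T_{k+1}$ at time $t_{(k+1)N}$. Between these times, $|x-p|=O(2^{-k})$.

The claim implies that every trajectory lying in $\mathcal T_k$ at time $t_{kN}$, for one large $k$, converges to $p$. Both gradients are locally Lipschitz with linear growth, so the flow from time $0$ to time $t_{kN}$ is a homeomorphism of $\mathbb R^{2n}$. This gives (ii).

To prove the claim, set

$$\delta=2^{-k},\qquad r=r_{kN}=\delta^{3/2},\qquad\xi=y(u)/\delta,\qquad\bar\xi=y(p)/\delta,\qquad\rho=g(u).$$

Below, $o(1)$ denotes a quantity that becomes arbitrarily small when $\varrho$ is small and $k$ is large, uniformly in the trajectory and in time. Constants in $O(\cdot)$ are uniform in the same sense.

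Let $\mathcal I$ be the maximal initial subinterval of $[t_{kN},t_{(k+1)N}]$ on which

$$u\in V,\qquad\|\xi-\bar\xi\|\le10\Delta,\qquad|\rho|\le2r,\qquad|\dot x|\le3r^2.\tag{10}$$

All the following estimates are made on $\mathcal I$. There, $|u-p|=O(\delta)$ and $|u-x|=O(\delta^3)$. In particular, $\chi=1$ near $u$ and $x$.

Define the weights

$$b_i=a_i\,\beta'\big((g+W_i)(x)/r_i\big)\in[0,a_i],\qquad B=\sum_ib_i.$$

Equation (2) becomes

$$\gamma\dot u=-B\nabla g(x)-\sum_ib_i\nabla W_i(x)-\epsilon\nabla U(x).\tag{11}$$

For $i\le(k+1)N$, we have $|(g+W_i)(x)-\rho|\le\vartheta r_i$. For these indices,

$$\rho\le r_{i+1}\ \Rightarrow\ b_i=0,\qquad\qquad\rho\ge r_i\ \Rightarrow\ b_i=a_i.\tag{12}$$

Since $\rho\le2r\le r_{(k-1)N}$, only indices $i\ge(k-1)N$ contribute to (11), and for them $\nabla W_i=O(\delta)$. Taking the scalar product of (11) with $\nabla g(u)$ gives

$$\gamma\dot\rho=-B+\lambda\epsilon+o(1)(B+\epsilon).\tag{13}$$

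**Step 4: the normal motion.** We show that the walls act in succession. Let $kN<j\le(k+1)N$, and assume inductively that

$$0\le\rho(t_{j-1})\le r_{j-1},\qquad|\dot x(t_{j-1})|\le r_{j-1}^2.\tag{14}$$

On $[t_{j-1},t_j]$, (9) gives

$$\epsilon\le a_{j-1}/(j-1),\qquad\sum_{i>j}b_i\le2a_{j+1}\le2\epsilon/j.\tag{15}$$

If $\rho=r_{j-1}$, then $B\ge a_{j-1}\ge(j-1)\epsilon$ by (12), and (13) gives $\dot\rho<0$. If $\rho=0$, then $B\le2\epsilon/j$ and $\dot\rho>0$. Thus, on this interval,

$$0\le\rho\le r_{j-1},\qquad b_i=0\quad\text{for }i\le j-2.\tag{16}$$

After $t_j'$, whenever $\rho\ge r_j$ we have $B\ge a_j\ge j\epsilon$, so that $\gamma\dot\rho\le-a_j/2$. Since $t_j''-t_j'\ge1/a_j$ and $r_{j-1}<1/(2\gamma)$, it follows that

$$\rho\le r_j\quad\text{and}\quad b_{j-1}=0\qquad\text{on }[t_j'',t_j].\tag{17}$$

By (15)–(16), we also have $\ddot x+\gamma\dot x=O(a_{j-1})$. Hence

$$|\dot x(t)|\le e^{-\gamma(t-t_{j-1})}r_{j-1}^2+O(a_{j-1}).$$

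Because $a_{j-1}=o(r_j^2)$ and $t_j-t_{j-1}\to\infty$, this is at most $2r^2$ throughout and at most $r_j^2$ at $t_j$. So (14) propagates from $j-1$ to $j$.

**Step 5: the tangential motion.** Write $j=kN+l$. On $[t_{j-1},t_j]$, define $\theta$ by $(1-\theta)B=b_{j-1}$, with $\theta=1$ if $B=0$. We apply $\delta^{-1}Dy(u)$ to the terms of (11).

First, $Dy(u)\nabla g(u)=0$, so

$$\delta^{-1}Dy(u)\nabla g(x)=O(\delta^2).$$

Second, $Dy(u)Dy(x)^T=I+o(1)$ and $y(x)/\delta=\xi+O(\delta^2)$, so

$$\delta^{-1}Dy(u)\nabla W_j(x)=\alpha\nabla w_l(\xi)+o(1),$$

and likewise for $W_{j-1}$ and $w_{l-1}$. By (15)–(16), the other walls contribute $o(1)\epsilon$.

Third, $Z_U(p)=0$ and $\rho=o(1)\delta$. Expanding $Z_U$ in the coordinates $(y,g)$ gives

$$\delta^{-1}Dy(u)\nabla U(x)=\delta^{-1}Z_U(u)+O(\delta^2)=H_0(\xi-\bar\xi)+o(1).$$

Altogether,

$$\gamma\dot\xi=-\alpha B\big[(1-\theta)\nabla w_{l-1}(\xi)+\theta\nabla w_l(\xi)\big]-\epsilon H_0(\xi-\bar\xi)+o(1)(B+\epsilon).\tag{18}$$

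The control may drop abruptly, so $B$ need not be close to $\lambda\epsilon$ pointwise. We compare them in integral form. Let $[s,t]\subset[t_{j-1},t_j]$. Integrating (13) gives

$$\int_s^t\epsilon\le\frac2\lambda\int_s^tB+O(r).\tag{19}$$

By (18), $|\dot\xi|=O(B+\epsilon)$. Integration by parts then gives

$$\int_s^t\dot\rho\,(\xi-\bar\xi)=O(r)\Big(1+\int_s^tB\Big).$$

Substituting $\lambda\epsilon=B+\gamma\dot\rho+o(1)(B+\epsilon)$ from (13), we obtain

$$\int_s^t\epsilon H_0(\xi-\bar\xi)=\frac1\lambda\int_s^tBH_0(\xi-\bar\xi)+o(1)\Big(1+\int_s^tB\Big).\tag{20}$$

Set

$$d\mu=(\alpha/\gamma)B\,dt,\qquad F=-\Lambda(\xi-\bar\xi).$$

By (10), $\|F\|\le f$. Relations (18)–(20) give (R1) with tolerance $\eta$, once $\varrho$ is small and $k$ is large. By (17), $\theta=1$ on $[t_j'',t_j]$. By (9) and (19), the $\mu$-measure of that interval tends to infinity with $j$, which gives (R2) for each completed stage.

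**Step 6: conclusion.** On $\mathcal I$, the curve $\xi$ is a possibly interrupted $(f,\eta)$-run. Proposition 6.1 gives $\|\xi-\bar\xi\|\le9\Delta$. Step 4 gives $0\le\rho\le r$ and $|\dot x|\le2r^2$, and $u$ stays in the interior of $V$. All the conditions in (10) therefore hold strictly, so $\mathcal I=[t_{kN},t_{(k+1)N}]$.

The run is thus complete. At its final time,

$$\|y(u)-y(p)\|\le4\Delta\delta=8\Delta\,2^{-(k+1)}.$$

Together with (14) at $t_{(k+1)N}$, this places the trajectory in $\mathcal T_{k+1}$. Claim 6.1 and the theorem follow. $\square$

### 6.4. Proof of Theorem 5.1

For an integer $k$, let $C_k(v)$ be the set of critical points of $\Phi+\epsilon(k)U_v$ at which the Hessian is positive semidefinite. Its graph is closed, so $(x,v)\mapsto\operatorname{dist}(x,C_k(v))$ is Borel.

**Step 1: generic slowdowns.** Let $\mathbb P$ be a Gaussian probability measure on the triples $(v,x_0,\dot x_0)$ with positive density. Let $\mathcal O_i$ be the set of $h\in\mathcal H$ for which there are $T>i$ and $k>i$ such that

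$$\mathbb P\{\operatorname{dist}(x(T),C_k(v))<1/i\}>1-2^{-i}.$$

This set is open, by continuous dependence on $h$ and the Fatou lemma.

It is also dense. Keep a given $h$ on an arbitrarily long interval, then let it reach an integer $k>i$ with zero derivative and hold it there. By the Sard theorem, the coercive function $\Phi+\epsilon(k)U_v$ is Morse for almost every $v$. Every trajectory of the resulting autonomous system then converges to a critical point.

At a critical point outside $C_k(v)$, the equilibrium is hyperbolic and has an unstable direction. Its stable set is null, by the stable manifold theorem. The flow up to the holding time is a $C^1$ local diffeomorphism, so the preimage of this set is null too. Therefore $\operatorname{dist}(x(T),C_k(v))\to0$ almost surely. Choose $T$ large and let $h$ increase to infinity after $T$. This proves density.

Fix $h\in\bigcap_i\mathcal O_i$. By Theorem 3.1 and the Borel–Cantelli lemma, there is a deterministic sequence $k_i\to\infty$ such that, almost surely, the limit $p$ exists and $\operatorname{dist}(p,C_{k_i}(v))\to0$. Thus $z=p-\nabla U_v(p)$ belongs to the Borel set

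$$E=\{z:\ \operatorname{dist}(Pz,C_{k_i}(\mathcal N(z)))\to0\}.$$

The Lipschitz map $\mathcal N$ sends null sets to null sets. By the area formula, it also sends $\{\det D\mathcal N=0\}$ to a null set. Where $P$ is differentiable, $D\mathcal N=I-M+AM$. It therefore suffices to prove the second inequality in (1) for almost every $z\in E$.

**Step 2: comparison of volumes.** Put $\Psi_i=\Phi/\epsilon(k_i)$. The resolvents $J_i=(I+\nabla\Psi_i)^{-1}$ are nonexpansive and converge pointwise to $P$, hence locally uniformly.

Fix a rational symmetric matrix $A'\succ0$. Define

$$O=\{z:\nabla^2U(Pz)\prec A'\},\qquad\mathcal N'(z)=z-Pz+A'Pz.$$

Let $Q\subset O$ be a closed ball and let $Q'$ be a larger concentric closed ball. Set

$$\Omega_i=\{x\in J_i(Q'):\ 0\preceq\nabla^2\Psi_i(x)+\nabla^2U(x)\preceq\nabla^2\Psi_i(x)+A'\}.$$

Let $z\in E\cap Q$ and $v=\mathcal N(z)$, and choose $x_i\in C_{k_i}(v)$ with $x_i\to Pz$. Then

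$$x_i+\nabla\Psi_i(x_i)=x_i+v-\nabla U(x_i)\to z.$$

Hence $x_i\in\Omega_i$ and $v\in(\nabla\Psi_i+\nabla U)(\Omega_i)$ for all large $i$.

The determinant is monotone on positive semidefinite matrices, and $x\mapsto\nabla\Psi_i(x)+A'x$ is injective. The area formula therefore gives

$$\operatorname{vol}\big((\nabla\Psi_i+\nabla U)(\Omega_i)\big)\le\int_{\Omega_i}\det(\nabla^2\Psi_i+A')\le\operatorname{vol}\big((I-J_i+A'J_i)(Q')\big).$$

The maps $I-J_i+A'J_i$ converge uniformly to $\mathcal N'$ on $Q'$. Applying the Fatou lemma and then shrinking $Q'$ to $Q$, we obtain

$$\operatorname{vol}\mathcal N(E\cap Q)\le\operatorname{vol}\mathcal N'(Q).$$

Since $\mathcal N$ is Lipschitz, it follows that

$$\operatorname{vol}\mathcal N(Q)\le\operatorname{vol}\mathcal N'(Q)+C\operatorname{vol}(Q\setminus E).\tag{21}$$

If a continuous map $G$ is differentiable at $z$, then $\operatorname{vol}G(Q)/\operatorname{vol}Q\to|\det DG(z)|$ as the balls $Q$ centered at $z$ shrink (Ref. 20, Theorem 7.24). Apply this to (21) at a density point of $E$ in $E\cap O$ where $P$ is differentiable. We get $|\det D\mathcal N|\le|\det D\mathcal N'|$ almost everywhere on $E\cap O$.

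There are countably many rational matrices. Any $A'$ allowed in (1) is a limit of rational matrices that are strictly above both $0$ and $A$. This proves (1). $\square$

### 6.5. Proof of Corollary 5.1

After discarding a null set of $v$, we may assume that $M$ is the orthogonal projection onto a subspace $T$. Then $\det(I-M+AM)=\det A_T$, where $A_T$ is the restriction of the form $A$ to $T$.

Suppose that $\langle Ae,e\rangle<0$ for a unit vector $e\in T$. For large $L$, the matrix $A'=L(I-ee^T)$ is admissible in (1), while $\det A'_T=0$. This contradicts (1). Since $\det A_T\ne0$, the form $A$ is positive definite on $T$.

Suppose now that $p$ is not a strict local minimizer. Then there are $x_k=p+t_kd_k\in S$, with $t_k\downarrow0$, $|d_k|=1$ and $d_k\to\bar d$, such that $U_v(x_k)\le U_v(p)$. Put $\nu=z-p\in N_S(p)$. The Taylor formula gives

$$0\le-\langle\nu,d_k\rangle\le-\frac{t_k}2\big(\langle A\bar d,\bar d\rangle+o(1)\big).$$

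Thus $\langle A\bar d,\bar d\rangle\le0$ and $\langle\nu,x_k-p\rangle\ge-Ct_k^2$.

For $e\in T^\perp$, the points $p_k=P(z+t_ke)$ satisfy $p_k=p+o(t_k)$ and $\langle\nu,p-p_k\rangle\ge0$. The characterization of the projection yields

$$0\ge\langle z+t_ke-p_k,\,x_k-p_k\rangle\ge t_k^2\big(\langle e,\bar d\rangle-C+o(1)\big).$$

Hence $\langle e,\bar d\rangle\le C$ for all $e\in T^\perp$, which forces $\bar d\in T$. This contradicts positive definiteness.

For a polytope, $P$ coincides near almost every point with the projection onto the affine hull of a face, so (C) holds.

For any compact convex $S$, the matrix $DP$ is symmetric with $0\preceq DP\preceq I$ almost everywhere. Thus (C) means that the nonnegative numbers

$$\mathcal J_R(S)=\int_{|z|<R}\operatorname{tr}\big(DP-(DP)^2\big)\,dz$$

vanish for all integers $R$. Hausdorff convergence of the sets implies locally uniform convergence of their projections, and hence weak $L^2_{\rm loc}$ convergence of the derivatives. So $\mathcal J_R$ is upper semicontinuous. It vanishes on the dense family of polytopes. The sets $\{\mathcal J_R<1/k\}$ are therefore open and dense, and (C) holds on their intersection. $\square$
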